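# Sharp pathwise stability of Langevin dynamics under uniformly small perturbations of the potential

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The Langevin dynamics $dY=-\nabla V(Y)\,dt+\sqrt{2c}\,dW$ is used to sample from $e^{-V/c}dx$ on $\mathbb R^d$ and, for small $c$, to minimize $V$. Often one only has access to $V+U$, where the error $U$ has small amplitude but a large gradient, as for $U(x)=\varepsilon^\alpha\sin(x/\varepsilon)$ with $0<\alpha<1$. Such an error can create many local minima, and the noise has to carry the process past them.

Bobrin [1] used the gradient flow structure of [2] to show that, at fixed $c$, uniform convergence of the potentials implies convergence in law at each time, provided the initial laws and their entropies converge. He left open the quantitative problem, and in particular the smallest noise that prevents trapping. We address both questions.

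For $V$ with Lipschitz gradient, we bound the distance between the two trajectories using only the amplitude $\delta$ of $U$. When $\delta\le c$, and for times up to the inverse Lipschitz constant, the bound is optimal up to an absolute factor, for every such $V$, every starting point and every dimension. Its term of first order in $\delta$ is independent of the dimension. For the same class of potentials, we determine all the curves that can arise as limits when $c,\delta\to0$ with a given limiting ratio.

At fixed noise, convergence in law without convergence of the drifts has been studied through Dirichlet forms, see for instance [3]. Quantitative bounds for divergence form semigroups are in [4], and the robustness of hitting time bounds under perturbations of the size of the temperature is in [5]. The closest pathwise result we know is that of Galeati and Ling [6, Theorem 1.2], who bound the distance between two solutions by a Sobolev norm of order $-1$ of the difference of the drifts. Their constant depends on the dimension, the noise and Lebesgue norms of both drifts, hence on the size of $\nabla U$. Davie [7] estimated the integral of a partial derivative of a bounded function along a Brownian path, and Shaposhnikov [8] reproved this by time reversal. In our problem the path is itself driven by $\nabla U$.

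Periodic perturbations are covered by homogenization: see [9, 10] for fixed noise and [11] for vanishing noise. We assume no periodicity and no separation of scales. Our extremal examples are the classical layered ones, and our set of limiting velocities is analogous to the set of effective fluxes of a composite found by Murat and Tartar [12].

The proofs use the forward–backward martingale decomposition of Lyons and Zheng [13], Nash's comparison of entropy with moments [14], and a pathwise entropy balance in the spirit of [15]. The sharp dependence on $d$ comes from a dimension-free inequality for the transition kernels of a diffusion with Lipschitz drift (Lemma 5.1) and a duality argument.

## 2. Main results

Throughout, $C$ is an absolute constant that may change from line to line. We write $Z^*=\sup_{t\le T}|Z_t|$ for a process $Z$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm.

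Let $\nabla V$ be $K$-Lipschitz and let $U$ be smooth and bounded. Consider, with the same Brownian motion and $X_0=Y_0=x$,

$$dX=-\nabla(V+U)(X)\,dt+\sqrt{2c}\,dW,\qquad dY=-\nabla V(Y)\,dt+\sqrt{2c}\,dW. \tag{2.1}$$

The process $X$ does not explode (Remark 4.4). The worst error caused by a perturbation of amplitude $\delta$ is

$$\mathcal E=\sup\big\{\mathbb E\,(X-Y)^*:\ U\text{ smooth},\ \|U\|_\infty\le\delta\big\}.$$

**Theorem 2.1.** *Let $\nabla V$ be $K$-Lipschitz, $x\in\mathbb R^d$ and $c,\delta,T>0$. Put $\theta=\tanh(\delta/c)$ and*

$$\mathcal R=\theta\sqrt{cT}+\theta^2\Big(\sqrt{(c+\delta)\,d\,T}+T|\nabla V(x)|\Big).$$

*Then $\mathcal E\le Ce^{CKT}\mathcal R$. If $\delta\le c$ and $KT\le1$, then also $\mathcal E\ge\mathcal R/C$.*

Convergence alone needs less regularity. We call $V:\mathbb R^d\to\mathbb R$ locally semiconvex if on each ball $V+K|y|^2/2$ is convex for some $K$, and we write $\partial V$ for its subdifferential. This class contains all smooth and all semiconvex potentials.

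**Theorem 2.2.** *Let $V$ be locally semiconvex and $0<c_\varepsilon\to c\in[0,\infty)$. Let $V^\varepsilon$ be smooth, with $\sup_B|V^\varepsilon-V|=o(c_\varepsilon)$ for every ball $B$. Let $Y$ be a continuous solution on $[0,T]$ of $dY\in-\partial V(Y)\,dt+\sqrt{2c}\,dW$, and let*

$$dX^\varepsilon=-\nabla V^\varepsilon(X^\varepsilon)\,dt+\sqrt{2c_\varepsilon}\,dW.$$

*Assume that the initial data are independent of $W$ and that $X_0^\varepsilon\to Y_0$ in probability. Then $X^\varepsilon$ exists up to time $T$ with probability tending to one, and $(X^\varepsilon-Y)^*\to0$ in probability.*

Taking $c_\varepsilon=c$ and coupling the initial data by Skorokhod's theorem gives [1, Theorem 2.1], now on path space and with no entropy assumption. The next result shows that $o(c_\varepsilon)$ is the exact threshold as the noise vanishes.

**Theorem 2.3.** *Let $\nabla V$ be Lipschitz, and fix $x$ and $T$. Let $c_\varepsilon,\delta_\varepsilon>0$ tend to $0$, with $\delta_\varepsilon/c_\varepsilon\to\eta\in[0,\infty]$, and put $\theta=\tanh\eta$. Let $\mathcal S_\eta$ be the set of absolutely continuous curves with $\gamma_0=x$ and*

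$$\Big|\dot\gamma_t+\Big(1-\frac{\theta^2}2\Big)\nabla V(\gamma_t)\Big|\le\frac{\theta^2}{2}|\nabla V(\gamma_t)|\qquad\text{for a.e. }t\le T. \tag{2.2}$$

*For smooth $U^\varepsilon$ with $\|U^\varepsilon\|_\infty\le\delta_\varepsilon$, let $X^\varepsilon$ solve the first equation of (2.1) with $U=U^\varepsilon$ and $c=c_\varepsilon$.*

*(i) For every choice of $U^\varepsilon$, the laws of $X^\varepsilon$ on $C([0,T];\mathbb R^d)$ are tight as $\varepsilon\to0$, and every limit is concentrated on $\mathcal S_\eta$.*

*(ii) For every $\gamma\in\mathcal S_\eta$ there is a choice of $U^\varepsilon$ such that $(X^\varepsilon-\gamma)^*\to0$ in probability.*

If $\nabla V(x)\neq0$, there are thus three regimes.

- For $\eta=0$, the only limit is the gradient flow of $V$.
- For $0<\eta<\infty$, other limits occur, but none is trapped: (2.2) gives $\frac{d}{dt}V(\gamma)\le-|\nabla V(\gamma)|^2/\cosh^2\eta$, and equality is possible.
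- For $\eta=\infty$, some perturbations make the limit the constant curve $x$.

## 3. Information-theoretic inequalities

### 3.1. Relative entropy

The relative entropy satisfies $\mathbb E_{\mathbb Q}F\le H(\mathbb Q|\mathbb P)+\log\mathbb E\,e^F$. We call a random vector $N\in\mathbb R^d$ *$\sigma^2$-subgaussian* if $\mathbb Ee^{\xi\cdot N}\le e^{\sigma^2|\xi|^2/2}$ for all $\xi$. An Itô integral $\int\alpha_s\,dW_s$ has this property when $\int\|\alpha_s\|^2ds\le\sigma^2$ almost surely. Averaging over a Gaussian $\xi$ gives

$$\mathbb E\,e^{\lambda|N|^2/\sigma^2}\le(1-2\lambda)^{-d/2}\le e^{2\lambda d},\qquad 0\le\lambda\le\tfrac14. \tag{3.1}$$

**Lemma 3.1.** *Let $H=H(\mathbb Q|\mathbb P)<\infty$.*

*(a) If $N$ is $\sigma^2$-subgaussian, then $\mathbb E_{\mathbb Q}|N|^2\le\sigma^2(4H+2d)$.*

*(b) If $R\ge1$ and $\mathbb Ee^{\lambda Z}\le e^{4R^2\lambda^2}$ for $|\lambda|\le\frac13$, then $\mathbb E_{\mathbb Q}|Z|\le5\sqrt{(1+H)(R^2+H)}$.*

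*Proof.* For (a), use (3.1) with $\lambda=\frac14$. For (b), we have $\mathbb E_{\mathbb Q}|Z|\le(H+\log2)/\lambda+4R^2\lambda$, and we choose $\lambda=\frac13\sqrt{(1+H)/(R^2+H)}$. □

### 3.2. Fisher information

**Lemma 3.2.** *Let $p$ be a smooth positive probability density with total variance $\sigma^2<\infty$. Let $u$ be smooth with $|u|\le\eta$, put $q=e^up$, and suppose $F=\int|\nabla\log q|^2p<\infty$. Then $\log q\in L^1(p)$ and*

$$-\eta-\frac d2\log\frac{C\sigma^2}{d}\le\int p\log q\le\frac d2\log\frac{Ce^{4\eta}F}{d},\qquad \int p\log^+q\le\frac d2\log\Big(1+\frac{Ce^{4\eta}F}d\Big).$$

*Proof.* The lower bound and the integrability of the negative part follow by comparing $p$ with a Gaussian of the same mean and total variance. Next,

$$\int f^{2+4/d}\le\frac Cd\int|\nabla f|^2\,\Big(\int f^2\Big)^{2/d},\qquad 0\le f\in H^1(\mathbb R^d).$$

For $d\le2$ this is the Gagliardo–Nirenberg inequality. For $d\ge3$ it follows from Hölder's inequality and the Sobolev inequality $\|f\|_{L^{2d/(d-2)}}^2\le\frac Cd\|\nabla f\|_{L^2}^2$ of [16]. With $f=\sqrt q$ we get $\int p\,q^{2/d}\le Ce^{4\eta}F/d$, and Jensen's inequality gives both upper bounds. □

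## 4. Langevin dynamics and time reversal

We replace $-\nabla V$ by a $K$-Lipschitz field $b$, not necessarily a gradient, and write

$$X_t=x+\int_0^tb(X_s)\,ds+A_t+\sqrt{2c}\,W_t,\qquad A_t=-\int_0^t\nabla U(X_s)\,ds.$$

We first work in the *smooth setting*, where $b$ and $U$ are smooth and all their derivatives of positive order are bounded. Then the density $p_t(y)$ of $X_t$ is smooth and positive for $t>0$. With $B=b-\nabla U$, it satisfies the integration by parts formula (see [17])

$$\nabla\log p_t(X_t)=-\mathbb E\Big[\frac1{t\sqrt{2c}}\int_0^t\big(\mathrm{Id}-s\nabla B(X_s)\big)^{\top}dW_s\,\Big|\,X_t\Big]. \tag{4.1}$$

For $\|U\|_\infty\le\delta$, set $\eta=\delta/c$, $\theta=\tanh\eta$ and

$$u=\frac Uc,\qquad q_t=e^up_t,\qquad z_t=-c\nabla\log q_t,\qquad g=1-\frac{e^u}{\cosh\eta}.$$

The function $g$ is chosen so that

$$|g|\le\theta,\qquad (1-g)\,p=q/\cosh\eta. \tag{4.2}$$

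Inside time integrals and expectations, functions are evaluated at $(t,X_t)$. By (4.1), $I(t):=\mathbb E|z_t|^2=O(1/t)$ on $(0,T]$. The constant here depends on $U$, and we use this bound only to justify computations.

Write $\operatorname{div}_ph=p^{-1}\operatorname{div}(ph)$, acting row by row on matrix fields, and put $v=b+z$. The Fokker–Planck equation reads $\partial_t\log q=-\operatorname{div}_pv$, and Itô's formula reads

$$df=\big(\partial_tf+v\cdot\nabla f+c\operatorname{div}_p\nabla f\big)dt+\sqrt{2c}\,\nabla f\cdot dW. \tag{4.3}$$

The following is a nonstationary form of the decomposition in [13].

**Lemma 4.1.** *Let $0<s<T$, and let $h(t,y)$ be a smooth vector or matrix field with $\mathbb E\int_s^T|h|^2dt<\infty$. Then $\int_s^t\operatorname{div}_ph\,dr$ has mean zero, and*

$$\Big\|\sup_{s\le t\le T}\Big|c\int_s^t\operatorname{div}_ph\,dr\Big|\Big\|_2\le4\Big(c\,\mathbb E\int_s^T|h|^2dt\Big)^{1/2}.$$

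*Proof.* By summing squares over the rows, it suffices to treat a vector field. Since $B$ is Lipschitz and $p$ is smooth, the time reversal theorem [18] applies. It states that $\bar X_r=X_{T-r}$, $r<T$, has drift $-B+2c\nabla\log p_{T-r}$ and martingale part $\sqrt{2c}\,\bar W$, where $\bar W$ is a Brownian motion in the reversed filtration. Put

$$M_t=\int_s^th\cdot dW,\qquad \bar M_t=\int_{T-t}^{T-s}h(T-r,\bar X_r)\cdot d\bar W_r.$$

The Riemann sums of $\int_s^th\cdot dX$ with left endpoints converge to $\int_s^th\cdot B\,dr+\sqrt{2c}\,M_t$. Those with right endpoints converge to $\int_s^th\cdot(B-2c\nabla\log p)\,dr-\sqrt{2c}\,\bar M_t$. The second limit minus the first is the covariation $2c\int_s^t\operatorname{div}h\,dr$. Hence

$$c\int_s^t\operatorname{div}_ph\,dr=-\sqrt{c/2}\,(M_t+\bar M_t).$$

Doob's inequality gives the bound with constant $(2+3)/\sqrt2<4$. □

**Lemma 4.2.** *We have*

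$$\Big\|\sup_{t\le T}\Big|A_t-\int_0^tgz\,ds\Big|\Big\|_2\le4\theta\sqrt{cdT}, \tag{4.4}$$

*and, for $t>0$,*

$$\begin{aligned}d(-c\log q)&=\big[|z|^2+b\cdot z+c\operatorname{div}_p(b+2z)\big]dt+\sqrt{2c}\,z\cdot dW\\&=\big[|z|^2+g\,b\cdot z+c(1-g)\operatorname{div}b+c\operatorname{div}_p(gb+2z)\big]dt+\sqrt{2c}\,z\cdot dW.\end{aligned} \tag{4.5}$$

*Proof.* By (4.2), $c\operatorname{div}_p(g\,\mathrm{Id})=c\nabla\log p+(1-g)z=-\nabla U-gz$. Lemma 4.1 with $h=g\,\mathrm{Id}$ and $s\downarrow0$ gives (4.4). The first line of (4.5) is (4.3) for $f=-c\log q$. The second follows from $c\operatorname{div}_p((1-g)b)=(1-g)(c\operatorname{div}b-b\cdot z)$, again by (4.2). □

**Lemma 4.3.** *Let $\beta=\sup_{t\le T}\|b(X_t)\|_2$. There is an absolute constant $\tau\in(0,\frac14]$ such that:*

*(a) $\|A^*\|_2\le C\theta\big(\sqrt{(c+\delta)dT}+\beta T\big)$;*

*(b) if $KT\le\tau$, then $\|A^*\|_2\le C\big(\theta\sqrt{(c+\delta)dT}+\theta^2T|b(x)|\big)$;*

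*(c) $\|(X-x)^*\|_2\le Ce^{CKT}\big(\sqrt{(c+\delta)dT}+T|b(x)|\big)$.*

*Moreover,*

$$\Phi:=\int_0^T\sqrt{t/T}\,I(t)\,dt\le C\big((c+\delta)d+\beta^2T\big). \tag{4.6}$$

*Proof.* We know that $\Phi<\infty$. By (4.4) and Cauchy–Schwarz,

$$\|A^*\|_2\le C\theta\sqrt{T(\Phi+cd)}. \tag{4.7}$$

Let $S(t)=-\int p_t\log q_t$. Take expectations in each line of (4.5), using Lemma 4.1, Young's inequality and $|\operatorname{div}b|\le dK$. We obtain $S'=O(1/t)$ and

$$I\le2cS'+m,\qquad m=\min\{\beta^2,\ \theta^2\beta^2+4cdK\}.$$

Let $\pi$ be the probability measure $dt/(2\sqrt{tT})$ on $(0,T)$. Integration by parts gives

$$\Phi\le2c\int\big(S(T)-S(t)\big)\,\pi(dt)+mT.$$

If $\sigma^2$ is the total variance of $X_T$, Lemma 3.2 gives

$$S(T)-S(t)\le\frac d2\log\Big(Ce^{6\eta}\cdot\frac{\sigma^2}{cdT}\cdot\frac{tI(t)}{cd}\cdot\frac Tt\Big).$$

Now $\int tI\,d\pi=\Phi/2$ and $\int\log(T/t)\,d\pi=2$. By Jensen's inequality,

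$$\Phi\le C(c+\delta)d+cd\log\frac{\sigma^2}{cdT}+cd\log\frac{\Phi}{cd}+mT. \tag{4.8}$$

By (4.7), $\sigma^2\le CT(\Phi+cd+\beta^2T)$. We insert this and $m\le\beta^2$ in (4.8), and absorb the logarithms using $2\log y\le y/2+C$. This proves (4.6), and (a) follows from (4.7).

For (b), let $\dot\varphi=b(\varphi)$ with $\varphi_0=x$. Gronwall's lemma gives $|b(\varphi_t)|\le2|b(x)|$ and

$$\|(X-\varphi)^*\|_2\le C\big(\|A^*\|_2+\sqrt{cdT}\big)\le C\sqrt{T(\Phi+cd)}.$$

Thus $\sigma^2\le CT(\Phi+cd)$ and $\beta^2T\le CT|b(x)|^2+C\tau^2(\Phi+cd)$. Use the second term of the minimum in (4.8). For $\tau$ small we get $\Phi\le C((c+\delta)d+\theta^2T|b(x)|^2)$, which proves (b).

The same estimates prove (c) when $KT\le\tau$. In general, divide $[0,T]$ into $k=\lfloor KT/\tau\rfloor+1$ intervals of length $h=T/k$. Apply this case on each interval by the Markov property, using

$$h|b(y)|\le T|b(x)|+|y-x|. \tag{4.9}$$

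Each step costs a constant factor, and $C^k\le Ce^{CKT}$. □

**Remark 4.4.** Let $b$ be only Lipschitz, and $U$ only smooth and bounded. Multiply $U$ by a cutoff with values in $[0,1]$ that equals one on a large ball. Then mollify $b$, which changes the solution by a uniformly small amount. Since (c) is uniform in these approximations, $X$ does not explode and is their uniform limit in probability. So (c) remains true, and it suffices to prove the upper bound of Theorem 2.1 in the smooth setting.

## 5. Stability under constant noise

It remains to remove the dimension from the first order term of Lemma 4.3(b), and to prove the lower bound. Passing to $(X_{Tt}-x)/\sqrt{cT}$ replaces $K$ by $KT$ and $|b(x)|$ by $\sqrt{T/c}\,|b(x)|$, and preserves $\eta$. So in the lemmas of this section we assume

$$c=T=1,\qquad x=0,\qquad K\le\tfrac14,\qquad\text{and put }R=\sqrt d+|b(0)|.$$

Lemmas 5.1–5.4 are stated in the smooth setting, for $0<t\le1$.

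Let $\nu_t$ be the density of the unperturbed process $Y_t$, $P_t$ its semigroup, and $L=\Delta+b\cdot\nabla$. The Jacobian $J_{s,t}$ of its flow satisfies $J_{t,t}=\mathrm{Id}$, $\partial_sJ_{s,t}=-J_{s,t}\nabla b(Y_s)$ and $\|J_{s,t}\|\le2$. Its Malliavin derivative is $D_sY_t=\sqrt2J_{s,t}$. We use four standard facts.

- The adjoint $D^*$ satisfies $\mathbb E(D^*h)^2\le\mathbb E\int|h_s|^2ds+\mathbb E\iint|D_rh_s|^2dr\,ds$, see [19].
- By the Clark–Ocone formula [19], $Y_t-\mathbb EY_t=\int_0^t\mathbb E[D_sY_t|\mathcal F_s]\,dW_s$. This vector is $8t$-subgaussian.
- Gross's inequality $\operatorname{Ent}(F^2)\le2\mathbb E\int|D_sF|^2ds$ [20] gives $H(\mu|\nu_t)\le4t\int|\nabla\log(\mu/\nu_t)|^2d\mu$.
- The Bismut–Elworthy–Li formula [21] states that, for bounded $f$,

$$\nabla P_{t-s}f(Y_s)=\mathbb E[f(Y_t)N_{s,t}|\mathcal F_s],\qquad N_{s,t}=\frac1{\sqrt2\,(t-s)}\int_s^tJ_{s,r}^\top\,dW_r. \tag{5.1}$$

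Given $\mathcal F_s$, the vector $N_{s,t}$ is $\frac2{t-s}$-subgaussian.

**Lemma 5.1.** *For every vector field $\psi\in C_c^\infty$,*

$$\int(\operatorname{div}_{\nu_t}\psi)^2\,d\nu_t\le16\int\Big(|\nabla\psi|^2+\frac{|\psi|^2}t\Big)d\nu_t.$$

*Proof.* Fix $G\in C_c^\infty$, let $Y$ start from an arbitrary point $y$, and put

$$\mathcal N_{t,y}(\psi)^2=\mathbb E_y\big[G(Y_t)^2\big]\ \mathbb E_y\big[|\nabla\psi(Y_t)|^2+|\psi(Y_t)|^2/t\big].$$

Let $\bar J=\frac1t\int_0^tJ_{s,t}\,ds$ and $h_s=\psi(Y_t)/(\sqrt2\,t)$ for $s\le t$. The bound on $D^*$ gives

$$\big|\mathbb E_y[\nabla G(Y_t)\cdot\bar J\psi(Y_t)]\big|=\big|\mathbb E_y[G(Y_t)D^*h]\big|\le2\mathcal N_{t,y}(\psi). \tag{5.2}$$

Integration by parts in $s$ gives

$$J_{0,t}=\bar J+\int_0^t\Big(1-\frac st\Big)J_{s,t}\nabla b(Y_s)\,ds,\qquad \mathrm{Id}=\bar J-\int_0^t\frac st\,J_{s,t}\nabla b(Y_s)\,ds. \tag{5.3}$$

Suppose that a number $a\ge0$ satisfies, for all $t\le1$, $y$ and $\psi$,

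$$\big|\mathbb E_y[\nabla G(Y_t)\cdot J_{0,t}\psi(Y_t)]\big|\le4\mathcal N_{t,y}(\psi)+a\|\psi\|_\infty. \tag{5.4}$$

This holds for $a=2\|\nabla G\|_\infty$. Given $\mathcal F_s$, the matrix $\nabla b(Y_s)$ is constant and has norm at most $K$. We may therefore apply (5.4) on $[s,t]$ to the field $\nabla b(Y_s)\psi(\cdot)$. By Cauchy–Schwarz,

$$\begin{aligned}\int_0^t\big|\mathbb E_y[\nabla G(Y_t)\cdot J_{s,t}\nabla b(Y_s)\psi(Y_t)]\big|\,ds&\le K\int_0^t\Big(4\sqrt{\tfrac t{t-s}}\,\mathcal N_{t,y}(\psi)+a\|\psi\|_\infty\Big)ds\\&\le2\mathcal N_{t,y}(\psi)+\tfrac a4\|\psi\|_\infty.\end{aligned}$$

With (5.2) and the first identity of (5.3), this proves (5.4) with $a/4$ in place of $a$. By iteration we may take $a=0$. The second identity of (5.3) then gives $|\int\nabla G\cdot\psi\,d\nu_t|\le4\mathcal N_{t,0}(\psi)$. Since $G$ is arbitrary, the lemma follows. □

**Lemma 5.2.** *Let $\bar v_t=b-\nabla\log\nu_t$. If $H=H(\mu|\nu_t)<\infty$, then*

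$$\int|\bar v_t|^2d\mu\le\frac Ct(R^2+H),\qquad\int|\partial_t\log\nu_t|\,d\mu\le\frac Ct\sqrt{(1+H)(R^2+H)}.$$

*Proof.* Let $\mathbb Q=\frac{d\mu}{d\nu_t}(Y_t)\,\mathbb P$, so that $H(\mathbb Q|\mathbb P)=H$. By (4.1) with $U=0$ and Jensen's inequality, $\nabla\log\nu_t(Y_t)$ is $\frac1t$-subgaussian. Gronwall's lemma gives $|\mathbb EY_t|\le CR$, so $|b(Y_t)|\le CR+|Y_t-\mathbb EY_t|$. Lemma 3.1(a) now gives the first bound.

For the second, let $G\in C_c^\infty$. Differentiating $s\mapsto P_s\nabla P_{t-s}G$ yields

$$\nabla P_tG=P_{t/2}\nabla P_{t/2}G+\int_0^{t/2}P_s\big(\nabla b^\top\nabla P_{t-s}G\big)ds.$$

Take the divergence at $0$ and use (5.1) twice. Since $\int G\,\partial_t\nu_t=\Delta P_tG(0)+b(0)\cdot\nabla P_tG(0)$, we find $\partial_t\log\nu_t(Y_t)=\mathbb E[\Xi|Y_t]$, where

$$\Xi=b(0)\cdot N_{0,t}+N_{0,t/2}\cdot N_{t/2,t}+\int_0^{t/2}\big(\nabla b(Y_s)N_{0,s}\big)\cdot N_{s,t}\,ds.$$

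It suffices to bound $\mathbb E_{\mathbb Q}|\Xi|$. Let $Z=\sqrt{s(t-s)}\,(\alpha N_{0,s})\cdot N_{s,t}$, where $\alpha$ is an $\mathcal F_s$-measurable matrix with $\|\alpha\|\le1$. Conditioning on $\mathcal F_s$ and using (3.1),

$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\lambda^2s|N_{0,s}|^2}\le e^{4d\lambda^2},\qquad|\lambda|\le\tfrac13.$$

So Lemma 3.1(b) applies to $Z$. It also applies to $\sqrt t\,b(0)\cdot N_{0,t}$. We conclude because $t^{-1/2}+2/t+\int_0^{t/2}(s(t-s))^{-1/2}ds\le C/t$. □

**Lemma 5.3.** *Put $\varrho_t=q_t/\nu_t$ and $\tilde I(t)=\int|\nabla\log\varrho_t|^2p_t$. There is an absolute $\eta_0\in(0,1]$ such that, for $\eta\le\eta_0$,*

$$\int_0^1\sqrt t\,\tilde I(t)\,dt\le C(1+\theta^2R^2).$$

*Proof.* Let $\tilde H(t)=\int p_t\log\varrho_t$ and $j=t\tilde I$. Then $|\tilde H-H(p_t|\nu_t)|\le1$. Girsanov's theorem gives $H(p_t|\nu_t)\le t\|\nabla u\|_\infty^2/4$. Hence $\tilde H\ge-1$ and $\limsup_{t\to0}\tilde H\le1$. By Lemma 5.2, the integrals below are finite, locally uniformly in $t>0$.

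By the Holley–Stroock lemma [22], multiplying $\nu_t$ by $e^{-u}$ and normalizing changes the logarithmic Sobolev constant by a factor of at most $e^{2\eta}$. The density of $p_t$ with respect to this new measure is proportional to $\varrho_t$. Therefore

$$\tilde H\le C(1+j),\qquad H(p_t|\nu_t)\le C(1+j). \tag{5.5}$$

The first line of (4.5) gives $S'=-\int v\cdot\nabla\log q\ p$. By (4.3) and Lemma 4.1,

$$\frac d{dt}\int p\log\nu=\int(\partial_t\log\nu+v\cdot\nabla\log\nu)\,p.$$

Since $\tilde H=-S-\int p\log\nu$ and $v=\bar v-\nabla\log\varrho$, we obtain

$$\tilde H'=-\tilde I+\int\big(\bar v\cdot\nabla\log\varrho-\partial_t\log\nu\big)\,p.$$

From $\partial_t\nu=-\operatorname{div}(\nu\bar v)$ we get $(\bar v\cdot\nabla\log\varrho-\partial_t\log\nu)\,q=\operatorname{div}(q\bar v)$. This has integral zero, because $q\bar v$ and its divergence are integrable. By (4.2) we may thus replace $p$ by $gp$ in the last integral. Lemma 5.2 and (5.5) give, for $\eta_0$ small,

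$$t\tilde H'\le-j+C\theta\sqrt{(1+j)(R^2+j)}\le-\tfrac12j+C(1+\theta^2R^2). \tag{5.6}$$

By (5.5), $\tilde H$ decreases whenever it exceeds a fixed multiple of $1+\theta^2R^2$. So $\tilde H\le C(1+\theta^2R^2)$ on $(0,1]$. Divide (5.6) by $\sqrt t$ and integrate. The claim follows from

$$-\int_0^1\sqrt t\,\tilde H'dt=-\tilde H(1)+\int_0^1\frac{\tilde H}{2\sqrt t}\,dt\le C(1+\theta^2R^2).\qquad\square$$

**Lemma 5.4.** *If $\eta\le\eta_0$, then $\mathbb EA^*\le C(\theta+\theta^2R)$.*

*Proof.* On vector fields in $L^1(p_t(y)\,dy\,dt)$ consider the seminorm

$$[F]=\mathbb E\sup_{t\le1}\Big|\int_0^tF(s,X_s)\,ds\Big|.$$

It is bounded by the $L^1$ norm. By the Hahn–Banach theorem there is a measurable field $\psi(t,y)$ with $|\psi|\le1$ such that

$$\mathbb EA^*=[\nabla u]=\iint\nabla u\cdot\psi\,p,\qquad\Big|\iint F\cdot\psi\,p\Big|\le[F]\quad\text{for all }F.$$

Take $F=\operatorname{div}_ph$ for a matrix field $h\in C_c^\infty((0,1)\times\mathbb R^d)$. Lemma 4.1 and the Riesz representation theorem show that $\psi$ has a weak spatial gradient, with $\iint|\nabla\psi|^2p\le16$.

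We claim that, at a fixed time $t$, every $\psi\in H^1_{\rm loc}$ with $|\psi|\le1$ satisfies

$$\Big|\int\nabla u\cdot\psi\,p_t\Big|\le C\theta\Big(\|\nabla\psi\|_{L^2(p_t)}+\tilde I(t)^{1/2}+t^{-1/2}\Big). \tag{5.7}$$

By cutting off and mollifying we may assume $\psi\in C_c^\infty$. Put $f=\sqrt\varrho$. Since $\nabla(e^{-u}g)=-e^{-u}\nabla u$,

$$\int\nabla u\cdot\psi\,p=\int e^{-u}g\,\operatorname{div}(q\psi)=\int e^{-u}g\,f\,\big(\operatorname{div}_\nu(f\psi)+\psi\cdot\nabla f\big)\,d\nu.$$

We have $f^2\nu=q\le3p$ and $\int|\nabla f|^2d\nu\le\tilde I$. So Cauchy–Schwarz and Lemma 5.1, applied to $f\psi$, prove (5.7).

Finally integrate (5.7) in time. By Lemma 5.3, $\int_0^1\tilde I^{1/2}dt\le(2\int_0^1\sqrt t\,\tilde I\,dt)^{1/2}\le C(1+\theta R)$. □

For the lower bound, a single layered perturbation produces all three terms of $\mathcal R$. We use the notation of the Appendix.

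**Lemma 5.5.** *There is an absolute $\tau_1\in(0,\frac14]$ such that, if $b$ is $K$-Lipschitz with $K\le\tau_1$ and $\eta\le1$, then $\mathcal E\ge(\theta+\theta^2R)/C$.*

*Proof.* Choose a unit vector $\omega$ with $b(0)=|b(0)|\,\omega$, and put

$$w(y)=\sqrt{R^2+|y|^2},\qquad\ell(y)=2\,\omega\cdot y+w(y).$$

Then $1\le|\nabla\ell|\le3$, $\|\nabla^2\ell\|\le1/w$, $|b|\le2w$ and $\Delta\ell=(d-1)/w+R^2/w^3$. Since $R^2\ge d$, the functions $\ell$, $\nabla\ell$ and $L\ell$ are $C$-Lipschitz. Moreover,

$$|L\ell(y)|\le C(R+|y|),\qquad L\ell(y)\ge\frac{dR^2}{(R+|y|)^3}+|b(0)|-3K|y|.$$

For every admissible $U$, Lemma 4.3(c) gives $\mathbb E|X_t|\le CR$. Also $d/R+|b(0)|\ge\frac34R$. By Jensen's inequality, for $\tau_1$ small,

$$\mathbb E\,L\ell(X_t)\ge R/C,\qquad\mathbb E|L\ell(X_t)|\le CR. \tag{5.8}$$

Consider

$$G_t=\ell(X_t)-\ell(0)-\int_0^tL\ell(X)\,ds-\sqrt2\int_0^t\nabla\ell(X)\cdot dW.$$

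The same expression with $Y$ in place of $X$ vanishes. Subtracting it and using the Burkholder–Davis–Gundy inequality, we get $\mathbb EG^*\le C\mathcal E$.

Take a smooth periodic $\phi$ with $|\phi|\le\eta$ and $\vartheta=\vartheta(\phi)\ge\theta^2/2$. Let $\chi$ be its corrector, and let $U=\phi(n\ell)$. By (A.1), the generator of $X$ maps $\ell+\chi(n\ell)/n$ to $(1+\chi'(n\ell))L\ell$. Itô's formula and Lemma A.1 give, as $n\to\infty$,

$$G_t=-\vartheta\int_0^tL\ell(X)\,ds+M_t+o(1),\qquad M_t=\sqrt2\int_0^t\chi'(n\ell)\nabla\ell\cdot dW,$$

where the supremum of the error tends to zero in $L^1$. Taking expectations at $t=1$ and using (5.8), we obtain $\vartheta R\le C\mathcal E$. The same formula then gives

$$\mathbb EM^*\le C\mathcal E+C\vartheta R+o(1)\le C\mathcal E+o(1).$$

On the other hand, the quadratic variation of $M$ at time $1$ is at least $2\int_0^1\chi'(n\ell)^2ds$, which tends to $2\vartheta$ by Lemma A.1. The lower Burkholder–Davis–Gundy inequality gives $\sqrt\vartheta\le C\mathcal E$. □

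*Proof of Theorem 2.1.* Suppose first that $KT\le\tau$. If $\eta\le\eta_0$, Lemma 5.4 and scaling give $\mathbb EA^*\le C\mathcal R$. If $\eta>\eta_0$, then $\theta\le C\theta^2$, and the same bound follows from Lemma 4.3(b).

For general $T$, apply this bound on $\lfloor KT/\tau\rfloor+1$ equal subintervals by the Markov property. Summing, and using (4.9) and Lemma 4.3(c), we get $\mathbb EA^*\le Ce^{CKT}\mathcal R$. Gronwall's lemma gives $(X-Y)^*\le e^{KT}A^*$, and Remark 4.4 completes the upper bound.

For the lower bound, apply Lemma 5.5 after rescaling the interval $[0,\tau_1T]$. Shortening the interval does not increase $\mathcal E$, and it changes $\mathcal R$ by at most an absolute factor. □

## 6. Convergence under varying and vanishing noise

*Proof of Theorem 2.2.* Fix $r>1$. On the ball $B_{r+2}$, the function $V$ is $\beta$-Lipschitz and $V+K|y|^2/2$ is convex, for some $\beta$ and $K$. Choose mollifications $\hat V^\varepsilon$ of $V$ with $\sup_{B_{r+1}}|\hat V^\varepsilon-V|=o(c_\varepsilon)$, and a cutoff $\zeta\in C_c^\infty(B_{r+1};[0,1])$ equal to one on $B_r$.

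Until it leaves $B_r$, $X^\varepsilon$ coincides with the process of Section 4 for $b=-\zeta\nabla\hat V^\varepsilon$ and $U=\zeta(V^\varepsilon-\hat V^\varepsilon)$. Lemma 4.3(a) does not involve the Lipschitz constant of $b$. It gives $\|A^*\|_2\to0$, uniformly in the starting point. So $Z=A+(\sqrt{2c_\varepsilon}-\sqrt{2c})W$ satisfies $Z^*\to0$ in probability.

Adding the subgradient inequalities of $\hat V^\varepsilon$ and $V$ gives, uniformly in $y,y'\in B_r$ and $\xi\in\partial V(y')$,

$$(\nabla\hat V^\varepsilon(y)-\xi)\cdot(y-y')\ge-K|y-y'|^2-o(1).$$

Hence, while both processes stay in $B_r$,

$$\tfrac12\tfrac d{dt}|X^\varepsilon-Y-Z|^2\le K|X^\varepsilon-Y|^2+2\beta Z^*+o(1).$$

By Gronwall's lemma, $X^\varepsilon-Y\to0$ uniformly up to the first exit time, in probability. So the probability that $Y^*\le r-1$ and $X^\varepsilon$ exits before $T$ tends to zero. Now let $r\to\infty$. □

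In the rest of this section $b=-\nabla V$ is Lipschitz, and implicit constants may depend on $V$, $x$, $d$ and $T$.

*Proof of Theorem 2.3(i).* By Remark 4.4 we may work in the smooth setting, with $K$-Lipschitz drifts converging uniformly to $b$. We omit the index $\varepsilon$. By Lemma 4.3, $\|X^*\|_2$ and $\Phi$ stay bounded. Put

$$\Gamma_t=\int_0^t\big(gz+\tfrac12\theta^2b\big)ds.$$

Then $\mathbb E\int_0^T\sqrt t\,|\dot\Gamma|^2dt$ is bounded. This integral controls the $\frac14$-Hölder seminorm of $\Gamma$, so $\Gamma$ is tight. By (4.4),

$$X_t=x+\big(1-\tfrac12\theta^2\big)\int_0^tb(X)\,ds+\Gamma_t+o(1) \tag{6.1}$$

uniformly in time, in probability. Hence $(X,\Gamma)$ is tight.

Let $0\le\kappa\in C_c^\infty(0,T)$. Integrating the second line of (4.5) against $\kappa$ gives

$$\begin{aligned}\int\kappa\,(|z|^2+g\,b\cdot z)\,dt={}&c\int\kappa'\log q\,dt-c\int\kappa(1-g)\operatorname{div}b\,dt\\&-c\int\operatorname{div}_p\big(\kappa(gb+2z)\big)dt-\sqrt{2c}\int\kappa z\cdot dW.\end{aligned}$$

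The last three terms are $O(\sqrt c)$ in $L^2$, by Lemma 4.1 and the bound on $\Phi$. By Lemma 3.2,

$$\mathbb E|\log q_t|=2\,\mathbb E\log^+q_t+S(t)=O\big(1+\delta/c+|\log c|+I(t)\big).$$

So the first term tends to zero in $L^1$ as well. Since $|g|\le\theta$,

$$|\dot\Gamma|^2-\tfrac14\theta^4|b|^2=g^2|z|^2+\theta^2g\,b\cdot z\le\theta^2(|z|^2+g\,b\cdot z).$$

We conclude that

$$\mathbb E\Big[\int\kappa\big(|\dot\Gamma|^2-\tfrac14\theta^4|b(X)|^2\big)dt\Big]^+\to0. \tag{6.2}$$

Let $(\gamma,\Gamma^0)$ be a limit in law of $(X,\Gamma)$. By Skorokhod's theorem, along a subsequence we may assume that this convergence, and that of the positive part in (6.2), hold almost surely. By Fatou's lemma, $\dot\Gamma$ is almost surely bounded in $L^2(\sqrt t\,dt)$ along a further random subsequence. Weak compactness and lower semicontinuity show that $\Gamma^0$ is absolutely continuous and

$$\int\kappa|\dot\Gamma^0|^2dt\le\tfrac14\theta^4\int\kappa|b(\gamma)|^2dt.$$

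Using a countable dense family of $\kappa$, we get $|\dot\Gamma^0|\le\frac12\theta^2|b(\gamma)|$ a.e. Together with the limit of (6.1), this is (2.2). □

For the converse we place layered perturbations along the prescribed curve.

**Lemma 6.1.** *Let $\phi$ be smooth and $1$-periodic, let $\omega_1,\dots,\omega_k$ be unit vectors, and let $a_1,\dots,a_k\in C_c^\infty(\mathbb R^d;[0,1])$ have disjoint supports. Take $n=c^{-2}$ and $U(y)=c\sum_ja_j(y)\phi(n\,\omega_j\cdot y)$. As $c\to0$, $X$ converges uniformly on $[0,T]$, in probability, to the integral curve from $x$ of*

$$\hat b(y)=b(y)-\sum_j\vartheta\big(a_j(y)\phi\big)\,(b(y)\cdot\omega_j)\,\omega_j.$$

*Proof.* Let $\chi_j(y,\cdot)$ be the corrector of $a_j(y)\phi$. It vanishes where $a_j=0$. Apply Itô's formula to $y+n^{-1}\sum_j\chi_j(y,n\,\omega_j\cdot y)\,\omega_j$. The terms of order $cn$ cancel by (A.1). The martingale part is $O(\sqrt c)$, and the drift is

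$$b+\sum_j\chi_j'\,(b\cdot\omega_j)\,\omega_j+O(c+1/n).$$

Lemma A.1 gives $X_t=x+\int_0^t\hat b(X)\,ds+o(1)$. Since $\hat b$ is Lipschitz, Gronwall's lemma concludes the proof. □

*Proof of Theorem 2.3(ii).* If $\eta=0$ or $b(x)=0$, then $\mathcal S_\eta$ contains only the gradient flow, because (2.2) implies $|\dot\gamma|\le|b(\gamma)|$. In this case take $U^\varepsilon=0$.

Otherwise, note that by a diagonal argument the curves for which the conclusion holds form a closed subset of $C([0,T];\mathbb R^d)$. We may therefore approximate $\gamma$.

For $w=\dot\gamma-b(\gamma)$, condition (2.2) reads $|w|^2\le-\theta^2\,b\cdot w$. Put $\omega=w/|w|$ and $\lambda=-|w|^2/(b\cdot w)$. Where $w=0$, take $\lambda=0$ and a fixed unit vector $\omega$. Then

$$\dot\gamma=(\mathrm{Id}-\lambda_t\,\omega_t\otimes\omega_t)\,b(\gamma),\qquad0\le\lambda_t\le\theta^2.$$

The solution of this equation depends continuously on the matrix coefficient in $L^1(0,T)$. So we may assume that $\omega_t=\omega_j$ and $\lambda_t=\lambda_j<\theta^2$ on the intervals $I_j$ of a finite partition. Choose $\phi$ with $\|\phi\|_\infty<\eta$ and $\vartheta(\phi)\ge\max_j\lambda_j$. The function $a\mapsto\vartheta(a\phi)$ is smooth and vanishes at $0$. After one more approximation, $\lambda_t=\vartheta(a(t)\phi)$, where $a$ is smooth, takes values in $[0,1]$ and vanishes near the endpoints of each $I_j$.

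Since $|\frac d{dt}b(\gamma)|\le K|b(\gamma)|$, the vector $b(\gamma_t)$ never vanishes. Hence $t\mapsto V(\gamma_t)$ is $C^1$, with

$$\tfrac d{dt}V(\gamma_t)\le-(1-\lambda_t)|b(\gamma_t)|^2<0.$$

Define $a_j(y)=a(t)$ if $V(y)=V(\gamma_t)$ for some $t\in I_j$, and $a_j(y)=0$ otherwise. Multiply each $a_j$ by a cutoff equal to one near the curve. These functions are $C^1$, have disjoint compact supports, and make $\gamma$ the integral curve of the corresponding field $\hat b$.

A slight mollification of the $a_j$ keeps the supports disjoint and changes this curve arbitrarily little. Lemma 6.1 now applies, and its perturbation satisfies $\|U\|_\infty\le c_\varepsilon\|\phi\|_\infty\le\delta_\varepsilon$ for small $\varepsilon$. □

## Appendix. Layered potentials

We record the classical averaging computation used above; compare [9, 11]. Let $\phi(s)$ be smooth and $1$-periodic, and let $\langle\cdot\rangle$ be the mean over a period. Put

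$$\bar f=\frac{\langle fe^{-\phi}\rangle}{\langle e^{-\phi}\rangle},\qquad\vartheta(\phi)=1-\frac1{\langle e^\phi\rangle\langle e^{-\phi}\rangle}\in[0,1).$$

The *corrector* of $\phi$ is the periodic function $\chi$ with $\chi(0)=0$ and $1+\chi'=e^\phi/\langle e^\phi\rangle$. Direct computation gives

$$\chi''=\phi'(1+\chi'),\qquad\overline{\chi'}=-\vartheta(\phi),\qquad\overline{(\chi')^2}=\vartheta(\phi). \tag{A.1}$$

By smoothing a symmetric square wave, one can make $\vartheta(\phi)$ arbitrarily close to $\tanh^2\eta$ while keeping $\|\phi\|_\infty<\eta$. If $\phi$ also depends on a parameter $y$, the definitions apply for each $y$, and primes denote derivatives in $s$.

**Lemma A.1.** *Let $\ell$ be smooth with $|\nabla\ell|\ge1$. Let $\phi(y,s)$ and $f(y,s)$ be smooth, bounded and $1$-periodic in $s$. Consider a sequence of processes $X$ as in Section 4, with fixed $x$ and fixed Lipschitz $b$, and with $c$ and $\|U\|_\infty$ bounded. Suppose that $U(y)=c\,\phi(y,n\ell(y))$ near the closure of $\{y:f(y,\cdot)\not\equiv0\}$, where $nc\to\infty$. Then, for every continuous $\zeta$ of at most linear growth,*

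$$\mathbb E\sup_{t\le T}\Big|\int_0^t\zeta(X_r)\big(f(X_r,n\ell(X_r))-\bar f(X_r)\big)dr\Big|\to0.$$

*Proof.* For every $a>0$, the function $\zeta$ is within $a(1+|y|^2)$ of a function in $C_c^\infty$. By Lemma 4.3(c) we may therefore assume $\zeta\in C_c^\infty$.

Since $\langle(f-\bar f)e^{-\phi}\rangle=0$, the equation $k''-\phi'k'=f-\bar f$ has a smooth periodic solution $k(y,s)$ with $k(y,0)=0$. It vanishes wherever $f(y,\cdot)\equiv0$. Put

$$\Psi(y)=\frac{\zeta(y)\,k(y,n\ell(y))}{c\,n^2|\nabla\ell(y)|^2}.$$

Both $\Psi$ and $\sqrt c\,\nabla\Psi$ tend to zero uniformly, and

$$c\Delta\Psi+(b-\nabla U)\cdot\nabla\Psi=\zeta\,(f-\bar f)+O\Big(\frac1n+\frac1{cn}\Big).$$

Itô's formula for $\Psi(X_t)$ proves the lemma. □
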